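\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{How many outlying trajectories can a heavy-tailed reduced-rank model withstand?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduced-rank models for irregularly sampled curves are often protected against outliers by giving the scores and the errors a heavy-tailed working distribution. We ask which distribution makes the maximum likelihood estimator most resistant. Suppose that each of $n$ curves is observed on its own fixed grid of $m$ points, and that $d$ components are fitted, $1\le d<m$. Let $\rho$ be the smallest proportion of grids on which a nonzero spline can be visible. For almost every sample, the joint $t_\nu$ model has breakdown point $\min(\rho,\nu)/(m+\nu)+O(1/n)$. We then consider all positive continuous working densities that decrease with a norm of the errors and have a bounded error marginal. None of them has breakdown point above $\rho/(m+\rho)+1/n$, unless in every sample one curve can either break it down or force a prescribed shape into the principal space fitted on its grid. Among the remaining laws, the $t$ model with $\rho$ degrees of freedom is therefore optimal up to $O(1/n)$. With independent $t$ scores and errors of equal degrees of freedom, one curve can either break the estimator down or collapse the covariance fitted on its grid to rank one.
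\end{abstract}

\section{Introduction}

Longitudinal studies usually record each subject at a few irregular times, and a few subjects usually behave unlike the rest. An attractive way to handle both problems is to keep the Normal reduced-rank model of James, Hastie and Sugar (2000) and thicken its tails. Gervini (2009) did this with a joint multivariate $t$ distribution for the component scores and the measurement errors. He showed that the estimators have bounded influence, and he recommended the Cauchy model. He closed by proposing two alternatives for further study, in which the scores and the errors have independent $t$ distributions.

The distribution in this construction is only a device for producing an estimator, so we are free to choose it. Which choice is best? Two examples from that article show what is at stake. The first consists of 35 daily curves of Internet traffic, each measured 48 times and described by two components. Estimators based on an unstructured multivariate $t$ model lose their resistance as the dimension grows, but here it is unclear whether the relevant dimension is 48 or 2. The second consists of hemoglobin trajectories with between 2 and 56 measurements each. Here the data have no single dimension, and a feature confined to part of the time range is seen by only some of the subjects.

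We answer the question for global maximizers of the likelihood, with the time points held fixed. The design enters through its \emph{coverage} $\rho$, the smallest proportion of curves whose grids can see a nonzero spline. Suppose that there are $m$ measurements per curve and $1\le d<m$ components. Then, for almost all data, the joint $t_\nu$ model has asymptotic breakdown point $\min(\rho,\nu)/(m+\nu)$. Its largest value is
\[
\frac{\rho}{m+\rho},\qquad\text{attained at }\nu=\rho .
\]
Our main result says that this is also the limit for a nonparametric class of working laws. Apart from mild regularity, we require only that the density decrease with some norm of the errors. The tails and the dependence between scores and errors are otherwise free. If such a law exceeds the limit by more than one curve, then in every sample, however large, a single curve can either break the estimator down or force its own shape into the principal space fitted on its grid.

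The two independent models fail in this way, and worse. With equal degrees of freedom for scores and errors, one remote curve either breaks the estimator down or erases all the components on its grid and installs its own shape in their place.

Section 2 defines the breakdown number and reviews earlier work. Section 3 treats the joint $t$ model, Section 4 general working laws, and Section 5 the independent models. Section 6 returns to the examples. All proofs are in the Appendix.

\section{Reduced-rank models and breakdown}

Let $b(t)\in\R^p$ be a spline basis, and let $B_i$ be the $m_i\times p$ matrix of its values on the grid of the $i$th curve. The model is
\begin{equation}\label{model}
x_i=B_i\theta+B_i\Xi z_i+\sigma\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with parameter $\xi=(\theta,\Xi,\sigma)\in\Omega=\R^p\times\R^{p\times d}\times(0,\infty)$. The mean function is $\theta^Tb(t)$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and the principal components $\phi_1,\phi_2,\dots$ are those of the kernel $b(s)^T\Xi\Xi^Tb(t)$. We allow $\Xi$ to have rank less than $d$, and we assume throughout that $d\ge1$, $n\ge2$ and $m_i\ge2$. Unless splines are mentioned in a statement, the $B_i$ may be any matrices. We write $|\cdot|$ for Euclidean norm or cardinality, $\|\cdot\|$ for operator norm, and $e_j$ for the coordinate vectors.

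A \emph{working law} is a fixed density $f_i(z,e)$ for $(z_i,\varepsilon_i)$. It gives $x_i$ the density
\begin{equation}\label{density}
p_i(x;\xi)=\sigma^{-m_i}\int f_i\{z,(x-B_i\theta-B_i\Xi z)/\sigma\}\,dz .
\end{equation}
An estimate $\hat\xi$ is any maximizer of $\prod_ip_i(x_i;\xi)$ over $\Omega$. The data are not assumed to follow the model.

Call $O\subset\{1,\dots,n\}$ \emph{harmless} if there is a compact subset of $\Omega$ with the following property: however the vectors $x_i$, $i\in O$, are replaced, the likelihood attains its maximum and all maximizers lie in that subset. The \emph{breakdown number} $k^*$ is the smallest size of a set that is not harmless. Thus $k^*/n$ is the replacement breakdown point of Donoho and Huber (1983).

Two quantities will govern $k^*$. The first depends only on the design. Put
\[
S(\eta)=\{i:B_i\eta\ne0\},\qquad \delta=\min_{\eta\ne0}|S(\eta)|,\qquad \rho=\delta/n .
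\]
We assume $\delta\ge1$, which says that the pooled design has full rank. If every $B_i$ has rank $p$, then $\rho=1$.

The second measures degeneracy of the data. Let $F(\xi)=\theta+\col(\Xi)$ be the fitted affine space, and let $D_i(\xi)=\dist\{x_i,B_iF(\xi)\}$. Call a set $I$ \emph{interpolable} if it is empty or $\inf_\xi\max_{i\in I}D_i(\xi)=0$. Let $\kappa$ be the largest size of an interpolable set in the original sample.

\begin{proposition}\label{prop:design}
{\rm(a)} Let $m_i=m>d$. For Lebesgue-almost every sample, $\kappa\le p(d+1)/(m-d)$, and $\kappa=0$ if $m>p$.

{\rm(b)} Let $b$ be a B-spline basis of degree $q$, and let all time points be distinct and different from the knots. If $N_j$ curves have a time point in the support of $b_j$, then
\[
\min_jN_j-q(q+1)\le\delta\le\min_jN_j .
\]
\end{proposition}

The closest earlier results concern complete $m$-dimensional vectors and an unstructured scatter matrix. Maronna (1976) obtained the upper bound $1/(m+1)$ for affine equivariant monotone $M$-estimators, and Tyler (1986) found their exact breakdown point when the center is known. D\"umbgen and Tyler (2005) proved that the $t_\nu$ functional, $\nu\ge1$, has breakdown point $1/(m+\nu)$ at smooth distributions. Ma et al.\ (2024) invoke this bound for $t$ factor analysis and study a matrix-variate alternative empirically. The two contaminations that we use, a cluster at one point and a cluster sent to infinity, come from the work of Maronna and Tyler.

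Those theorems do not cover model (\ref{model}), whose estimators are not affine equivariant and whose working laws need not be elliptical. Giving up equivariance can remove the dimension barrier altogether, as Tyler and Yi (2020) show for penalized estimators. In regression with a fixed design, the analogue of $\delta$ appears in M\"uller (1995), and Mizera and M\"uller (2002) tune Cauchy regression-scale estimators for maximal breakdown. Hennig (2004) derives breakdown of mixture estimators by comparing likelihoods, as we shall do. Robust methods outside the likelihood framework include those of Boente and Salibi\'an-Barrera (2021) and Lopuha\"a, Gares and Ruiz-Gazen (2022). We know of no earlier breakdown theorem for reduced-rank likelihoods on irregular grids, and none that optimizes over the working law.

\section{The joint $t$ model}

Let $(z_i,\varepsilon_i)$ have the standard $t_\nu$ distribution in $d+m_i$ dimensions, with $\nu>0$. Up to a constant, the negative log-likelihood is
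\begin{equation}\label{loss}
L(\xi)=\sum_{i=1}^n\Bigl\{\frac12\log\det\Sigma_i+\frac{w_i}2\log\Bigl(1+\frac{s_i}\nu\Bigr)\Bigr\},
\end{equation}
where
\[
\Sigma_i=B_i\Xi\Xi^TB_i^T+\sigma^2I,\qquad r_i=x_i-B_i\theta,\qquad s_i=r_i^T\Sigma_i^{-1}r_i,\qquad w_i=\nu+m_i .
\]
We call $w(O)=\sum_{i\in O}w_i$ the weight of $O$.

\begin{theorem}\label{thm:t}
For the joint $t_\nu$ model, at every design and sample:

{\rm(a)} $O$ is harmless if $w(O)<\delta$ and $w(O\cup I)<n\nu$ for every interpolable $I$.

{\rm(b)} $O$ is not harmless if $w(O)>n\nu$, or if $w\{O\cap S(\eta)\}>|S(\eta)|$ for some $\eta$.

\noindent In particular, if $m_i=m$ for all $i$,
\begin{equation}\label{kstar}
\min\Bigl(\frac{\delta}{\nu+m},\ \frac{n\nu}{\nu+m}-\kappa\Bigr)\le k^*\le\Bigl\lfloor\frac{\min(\delta,n\nu)}{\nu+m}\Bigr\rfloor+1 .
\end{equation}
\end{theorem}

If $\delta+\kappa(\nu+m)\le n\nu$ and $\delta/(\nu+m)$ is not an integer, the bounds give $k^*=\lceil\delta/(\nu+m)\rceil$ exactly. For fixed $p$ and $m>d$, Proposition \ref{prop:design} gives
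\[
k^*/n=\min(\rho,\nu)/(m+\nu)+O(1/n)
\]
at almost every sample. The number of components is absent from the leading term, so reducing the rank does not raise it.

The two thresholds have simple meanings. Inflating a component with coefficients $\eta$ by a factor $R$ costs $\log R$ for each curve that sees it. It saves $w_i\log R$ for each outlier of that shape and size, and this balance gives the threshold $\delta$. The threshold $n\nu$ is the point at which it pays to fit a few curves exactly and let $\sigma$ tend to zero.

An iterative algorithm may return a stationary point other than the global maximum. On a common grid, no continuous way of choosing one avoids the first threshold.

\begin{proposition}\label{prop:roots}
Let $B_i=B$ have rank $p$, and let $k(\nu+m)>n$. Replace $k$ curves by $By$, $y\in\R^p$. Let $\tilde\xi(y)$ be a stationary point of $L$ that depends continuously on $y$, and suppose that the first column of $\tilde\Xi(y)$ never vanishes. Then the range of $\tilde\xi$ lies in no compact subset of $\Omega$.
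\end{proposition}

Bounded estimates need not have accurate principal components, a distinction stressed by Tyler (2005). The next theorem shows that the principal space is indeed protected when the noise is small.

Let $m_i=m>d$, and let $y_1,\dots,y_n$ lie in a $d$-dimensional affine subspace $F_0$ of $\R^p$. Convergence of affine spaces will mean convergence of their direction spaces and of their points nearest the origin. We say that \emph{any $\kappa_0+1$ curves determine $F_0$} if $F(\xi_j)\to F_0$ whenever $\dist\{B_iy_i,B_iF(\xi_j)\}\to0$ for $\kappa_0+1$ indices $i$. This holds with $\kappa_0=d$ if every $B_i$ has rank $p$ and any $d+1$ of the $y_i$ are affinely independent, since $F(\xi_j)$ is then spanned by points that converge to $d+1$ of the $y_i$.

\begin{theorem}\label{thm:noise}
Suppose that any $\kappa_0+1$ curves determine $F_0$ and that $(k+\kappa_0)(\nu+m)\le n\nu$. Consider the samples in which $k$ curves are arbitrary and the others satisfy $|x_i-B_iy_i|\le\tau$.

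{\rm(a)} If $k(\nu+m)<\delta$, then $F(\hat\xi)\to F_0$ as $\tau\to0$, uniformly over these samples and their $t_\nu$ estimates.

{\rm(b)} If the likelihood is maximized subject to $|\theta|\le M$ and $\|\Xi\|\le M$, with $M>\dist(0,F_0)$ fixed, the same conclusion holds whenever $k(\nu+m)<n(m-d)$.

\noindent In both cases the estimates exist if $(k+\kappa)(\nu+m)<n\nu$, with $\kappa$ computed from the $n-k$ regular curves.
\end{theorem}

Part (b) shows how much is lost by leaving the parameters unbounded. With $\kappa_0=d$ and $\nu=m-d$, it covers every $k\le n(m-d)/(2m-d)-d$. For long curves and large samples this is nearly half of the data.

\section{General working laws}

Now let $m_i=m>d$, with the same working law for all curves. We call the law \emph{admissible} if its density has the form
\[
f(z,e)=G(z,\|e\|_*),
\]
where $\|\cdot\|_*$ is a norm on $\R^m$, the function $G$ is positive, continuous and nonincreasing in its second argument, and $\int G(z,0)\,dz<\infty$. The class contains the Normal and joint $t$ laws, contaminated Normal laws and independent multivariate $t$ laws. It allows skewed or multimodal scores, Laplace errors, a known serial correlation, and tails so heavy that no moment exists.

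A bound on $k^*$ must take account of a second way to fail. The estimates can stay bounded while the components turn toward the outliers. We call a law \emph{fragile} if the following holds at every design and sample, for all $n$ and $p$:
\begin{quote}
Either $k^*\le1$, or else, for every $i$ and every $\eta$ with $B_i\eta\ne0$, replacing the single curve $x_i$ by $RB_i\eta$ forces $\dist\{B_i\eta,\col(B_i\hat\Xi)\}\to0$ as $R\to\infty$.
\end{quote}
With a fragile law, one curve overrules any amount of regular data. If $B_i$ has rank $p$, one curve can break the estimator down or place any prescribed spline in the limiting principal space.

\begin{theorem}\label{thm:main}
Let $m_i=m>d$.

{\rm(a)} Every admissible law that is not fragile satisfies, at every design and sample,
\[
k^*\le\Bigl\lfloor\frac{n\rho}{m+\rho}\Bigr\rfloor+1 .
\]

{\rm(b)} Every joint $t_\nu$ law is admissible and not fragile. For $\nu=\rho$ it satisfies
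\[
k^*\ge\frac{n\rho}{m+\rho}-\kappa .
\]
\end{theorem}

So no admissible nonfragile law has a breakdown number more than $\kappa+1$ above that of the $t_\rho$ model. If $m>p$ and $n\rho/(m+\rho)$ is not an integer, the $t_\rho$ model is exactly optimal at almost every sample. When every grid has full rank, the optimum is the Cauchy model. Gervini's recommendation is thus right in a much larger class than the one for which it was made, although the optimal value is only about $1/(m+1)$. On grids with $\rho<1$, the best $t$ model has tails heavier than Cauchy.

The proof of (a) reads the tails of the law from its assumed resistance. To resist $k$ curves placed exactly on one spline, the density must decay at least like $R^{-nm/(n-k)}$ at distance $R$ from the principal space. To resist $k$ remote curves, it must decay no faster than $R^{-\delta/k}$ along a suitable principal space. Beyond the stated bound the second rate is slower than the first. Turning a component toward one remote curve then increases the log-likelihood without limit, at bounded cost to the other curves.

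\section{Independent scores and errors}

The alternatives proposed by Gervini (2009) take $z_i$ to be standard $d$-variate $t_{\nu_1}$ and independent of $\varepsilon_i$, with either
\begin{itemize}
\item[(I)] $\varepsilon_i$ standard $m_i$-variate $t_{\nu_2}$, or
\item[(II)] the entries of $\varepsilon_i$ independent and standard $t_{\nu_2}$.
\end{itemize}
For multivariate data, model (I) is the one stated by Archambeau, Delannay and Verleysen (2006). Guo and Bondell (2020) pointed out that the algorithms in use fit the joint model instead, and they supplied an algorithm for (I). Model (II) is not admissible in our sense, but one argument handles both.

\begin{theorem}\label{thm:indep}
Let $u=B_1\eta\ne0$. Put $a=\nu_2+m_1$ in model {\rm(I)} and $a=(\nu_2+1)\,|\{j:u_j\ne0\}|$ in model {\rm(II)}. Suppose that $a>\nu_1+1$ and that $\{1\}$ is harmless. Replace $x_1$ by $Ru$, and let $\omega_1\ge\omega_2\ge\cdots$ be the singular values of $B_1\hat\Xi$, with $\omega_2=0$ if $d=1$. Then, as $R\to\infty$:

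{\rm(a)} $\omega_1$ is bounded away from zero and infinity, and $\omega_2=O(1/R)$;

{\rm(b)} the leading left singular vector of $B_1\hat\Xi$ converges, up to sign, to $u/|u|$.

\noindent The same conclusions hold without assuming harmlessness if the likelihood is maximized over a fixed set $\{|\theta|\le M,\ \|\Xi\|\le M,\ 1/M\le\sigma\le M\}$ with $M\ge1$.
\end{theorem}

When $\nu_1=\nu_2$, the condition $a>\nu_1+1$ always holds in (I), and it holds in (II) if $u$ has two nonzero entries. If $B_1$ has rank $p$, multiplication by a left inverse of $B_1$ shows that
\[
\hat\phi_1\to\pm\,\eta^Tb/\|\eta^Tb\|_{L^2},\qquad \hat\lambda_2=O(R^{-2}).
\]
The other $n-1$ curves then have no influence on the limiting first component, and the remaining components vanish.

It is an old observation that a large value of a sum is attributed to the summand with the heavier tail [see, e.g., Dawid (1973)]. Here the likelihood can also choose the direction of that summand, which explains (b). The collapse in (a) has a further cause. Under a multivariate $t$ law, one huge score makes all the scores huge. Any second component would spread the fitted density away from the outlier, so the estimator removes it.

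\section{Examples}

The figures in this section are consequences of the theorems and use only the sampling designs.

\subsection{Random grids}

Take $K$ equispaced interior knots on $[0,1]$ and $m$ independent uniform time points per curve. The smallest B-spline support is one knot interval. By Proposition \ref{prop:design} and the law of large numbers,
\[
\rho\to1-\{K/(K+1)\}^m\qquad\text{almost surely.}
\]
The limit is at most $\min\{1,m/(K+1)\}$. Hence the optimal asymptotic breakdown point is at most $1/\max(m+1,K+2)$, and it is small if either the curves are long or the basis is rich.

The simulations reported by Gervini (2009) use $m=20$ and $K=5$. For $d\ge1$ the asymptotic breakdown points are 4.6\% for the Cauchy model and 3.9\% for the $t_5$ model. The good results obtained there at much higher contamination levels concern outliers of a fixed moderate size. For a sparser design, with $m=5$ and $K=20$, the Cauchy model gives 3.6\%, and the optimal model, with $\nu\approx0.22$, gives 4.1\%.

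\subsection{Internet traffic and child diabetes}

The traffic data have $n=35$ and $m=48$. By Theorem \ref{thm:t}, one curve can break down every joint $t$ model with $d\ge1$. By Theorem \ref{thm:main}, every admissible law either breaks down under one curve or is fragile. In contrast, take $d=2$, $\nu=46$ and signals in general position. Then the constrained estimator of Theorem \ref{thm:noise}(b) recovers the principal space in the small-noise limit with 15 of the 35 curves arbitrary.

The diabetes data include 73 girls. The longest trajectory has 55 measurements and the median length is 33. Under the Cauchy model, two curves of these lengths have weight $56+34>73$, so they can cause breakdown.

\section{Conclusion and discussion}

For curves of equal length, the joint $t$ model with $\rho$ degrees of freedom has the largest breakdown point among admissible nonfragile laws, up to $(\kappa+1)/n$. The dependence between scores and errors in that model was adopted for convenience. Theorem \ref{thm:indep} shows that, with the same marginal laws, removing it leaves the components at the mercy of one curve. A more promising change is to keep the joint model and bound its parameters, as in Theorem \ref{thm:noise}(b). That result is limited to small noise and a fixed bound, and we have not studied bounds chosen from the data.

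Theorem \ref{thm:main} does not cover unequal $m_i$, laws with estimated shape parameters, or laws outside the admissible class, such as model (II) with Normal scores. For unequal $m_i$, Theorem \ref{thm:t} suggests letting the degrees of freedom depend on the length of the curve. Finding the best such rule is an open problem.

\appendix
\section*{Appendix: Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $R$, on $\xi$ or on the replaced curves. We write $\log^+x=\log\max(1,x)$.

\subsection*{A.1. Proof of Proposition \ref{prop:design}}

(a) A nonempty set $I$ is interpolable exactly when $(x_i)_{i\in I}$ lies in the closure of the image of the polynomial map
\[
(\theta,\Xi,(z_i)_{i\in I})\mapsto(B_i\theta+B_i\Xi z_i)_{i\in I}.
\]
If $p(d+1)+d|I|<m|I|$, the image lies in a proper algebraic subset, which is closed and has measure zero. If $m>p$, almost every $x_i$ is at positive distance from $\col(B_i)$.

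(b) Taking $\eta=e_j$ gives the upper bound. The B-splines that are nonzero on a knot interval are linearly independent on that interval [de Boor (2001)]. So if $\eta_j\ne0$, then $\eta^Tb$ is a nonzero polynomial on each of the at most $q+1$ knot intervals in the support of $b_j$. It vanishes at no more than $q(q+1)$ time points there. Hence $|S(\eta)|\ge N_j-q(q+1)$. \qed

\subsection*{A.2. A uniform bound for the $t$ likelihood}

For a set $O$ of replaced curves, put
\[
L^\circ(\xi)=L(\xi)-\sum_{i\in O}w_i\log(1+|x_i|),
\]
which has the same minimizers as $L$. Write $\bar\sigma=\max(1,\sigma)$ and
\[
\ell_-=\log^+(1/\sigma),\qquad \ell_+=\log^+\sigma,\qquad \alpha=\log^+(\|\Xi\|/\sigma),\qquad \beta=\log^+(|\theta|/\bar\sigma).
\]

\begin{lemma}\label{lem}
Suppose that $|x_i|\le A$ for $i\notin O$, and that $D_i(\xi)\ge c_0>0$ for $i\notin O\cup I$. If $w(O)\le\delta$, then
\begin{equation}\label{key}
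L^\circ(\xi)\ge\{n\nu-w(O\cup I)\}\ell_-+\Bigl\{\sum_im_i-w(O)\Bigr\}\ell_++\{\delta-w(O)\}\max(\alpha,\beta)-C,
\end{equation}
where $C$ depends only on the design, $\nu$, $A$ and $c_0$. If instead $|\theta|\le M$ and $\|\Xi\|\le M$, then for any $O$ inequality (\ref{key}) holds with its third term deleted and with $C$ depending also on $M$.
\end{lemma}

\begin{proof}
Put
\[
\alpha_i=\log^+(\|B_i\Xi\|/\sigma),\qquad\beta_i=\log^+(|B_i\theta|/\bar\sigma),\qquad q_i=\tfrac12\log(1+s_i/\nu)\ge0 .
\]
The $\delta$th largest of the numbers $|B_i\eta|$ is continuous and positive on the unit sphere, so it is at least $c|\eta|$. Apply this to $\eta=\theta$, and to $\eta=\Xi v$ with $v$ a leading right singular vector of $\Xi$. It follows that $\beta_i\ge\beta-C$ on a set $T$ of $\delta$ indices, and that
\begin{equation}\label{alphasum}
\sum_i\alpha_i\ge\delta\alpha-C .
\end{equation}
Also $\alpha_i\le\alpha+C$ and $\beta_i\le\beta+C$ for all $i$.

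The eigenvalues of $\Sigma_i$ are at least $\sigma^2$, and the largest lies between $\sigma^2e^{2\alpha_i}$ and $2\sigma^2e^{2\alpha_i}$. On the orthogonal complement of $\col(B_i\Xi)$, the matrix acts as $\sigma^2I$. Therefore
\begin{equation}\label{basic}
\tfrac12\log\det\Sigma_i\ge m_i(\ell_+-\ell_-)+\alpha_i,\qquad |r_i|\le C\sigma e^{\alpha_i+q_i},\qquad D_i\le C\sigma e^{q_i}.
\end{equation}
We now bound $q_i$ from below.

For $i\in O$ we have $1+|x_i|\le1+|B_i\theta|+|r_i|\le C\bar\sigma e^{\max(\alpha,\beta)+q_i}$. Hence
\begin{equation}\label{q1}
q_i-\log(1+|x_i|)\ge-\ell_+-\max(\alpha,\beta)-C .
\end{equation}
For $i\notin O$ we have $\bar\sigma e^{\beta_i}\le\bar\sigma+A+|r_i|\le C\bar\sigma e^{\alpha_i+q_i}$. Hence
\begin{equation}\label{q2}
q_i\ge(\beta_i-\alpha_i)^+-C .
\end{equation}
Finally, let $i\notin O\cup I$ and $\sigma<1$. By (\ref{basic}), $1\le C\sigma e^{q_i}$, and so $e^{\beta_i}\le1+A+|r_i|\le C\sigma e^{\alpha_i+q_i}$. These two inequalities give
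\begin{equation}\label{q3}
q_i\ge\ell_-+(\beta_i-\alpha_i)^+-C .
\end{equation}
For $\sigma\ge1$, (\ref{q3}) is the same as (\ref{q2}).

Insert (\ref{alphasum})--(\ref{q3}) in (\ref{loss}). The coefficient of $\ell_-$ is $\sum_iw_i-w(O\cup I)-\sum_im_i=n\nu-w(O\cup I)$. The coefficient of $\ell_+$ is $\sum_im_i-w(O)$. The remaining terms are at least
\[
\delta\alpha+w(T\setminus O)(\beta-\alpha)^+-w(O)\max(\alpha,\beta)-C .
\]
Since $w_i\ge2$, we have $w(T\setminus O)\ge2\delta-w(O)\ge\delta$. As $\alpha+(\beta-\alpha)^+=\max(\alpha,\beta)$, this proves (\ref{key}).

In the constrained case, $\|\Sigma_i\|^{1/2}\le C\bar\sigma$ and $|B_i\theta|\le C$. So (\ref{q1}) holds without the term $\max(\alpha,\beta)$. Sum as before, and discard the nonnegative terms $\alpha_i$ and $(\beta_i-\alpha_i)^+$.
\end{proof}

\subsection*{A.3. Proof of Theorem \ref{thm:t}}

(a) There are finitely many sets of indices. So there is $c_0>0$ such that, in the original sample, $\max_{i\in J}D_i(\xi)\ge c_0$ for all $\xi$ and all noninterpolable $J$. For each $\xi$, the set $I=\{i\notin O:D_i(\xi)<c_0\}$ is then interpolable. All three coefficients in (\ref{key}) are positive, the second because $w(O)<\delta\le n$. Thus
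\[
L^\circ(\xi)\ge c\{\ell_-+\ell_++\max(\alpha,\beta)\}-C
\]
for all $\xi$ and all replacements. On the other hand, $L^\circ(0,0,1)\le C$ for all replacements. So the set $\{\xi:L^\circ(\xi)\le L^\circ(0,0,1)\}$ lies in a fixed compact subset of $\Omega$. By continuity the minimum is attained there.

(b) Suppose that $w(O)>n\nu$, and replace the curves in $O$ by zero. As $\sigma\to0$,
\[
L(0,0,\sigma)\le\{n\nu-w(O)\}\log(1/\sigma)+C\to-\infty,
\]
so no estimate exists.

Next let $S=S(\eta)$ satisfy $w(O\cap S)>|S|$, and put $x_i=RB_i\eta$ for $i\in O\cap S$. On any compact subset of $\Omega$ we have $L\ge w(O\cap S)\log R-C$. At $\xi=(0,R\eta e_1^T,1)$, all the $s_i$ are bounded and $\det\Sigma_i=1+R^2|B_i\eta|^2$. So $L\le|S|\log R+C$ there. For large $R$, the compact set therefore contains no minimizer.

When $m_i=m$, part (a) gives the lower bound in (\ref{kstar}). The right side of (\ref{kstar}) is at most $\delta$. We may thus choose a set $O$ of that size inside a set $S(\eta)$ of size $\delta$, and (b) applies to it. \qed

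\subsection*{A.4. Proof of Proposition \ref{prop:roots}}

Suppose that the range lies in a compact subset of $\Omega$. Let $\gamma(y)$ be the first column of $\tilde\Xi(y)$. For each $R$, the map
\[
y\mapsto\tilde\theta(y)+R\gamma(y)/|\gamma(y)|
\]
is continuous and bounded, so it has a fixed point by Brouwer's theorem. At this point, put $v=B\gamma$. The $k$ replaced curves have residual $Rv/|\gamma|$ and a common squared Mahalanobis distance $s\ge cR^2$.

We can now conclude as Tyler (1986) does for unstructured scatter. Stationarity with respect to the length of $\gamma$ gives
\[
n\,v^T\Sigma^{-1}v=\sum_i\frac{\nu+m}{\nu+s_i}(v^T\Sigma^{-1}r_i)^2\ge k(\nu+m)\frac{s}{\nu+s}\,v^T\Sigma^{-1}v .
\]
Dividing by $v^T\Sigma^{-1}v$ and letting $R\to\infty$ yields $n\ge k(\nu+m)$, a contradiction. \qed

\subsection*{A.5. Proof of Theorem \ref{thm:noise}}

Existence follows from Lemma \ref{lem} as in the proof of Theorem \ref{thm:t}(a). In both cases $k(\nu+m)<n(m-d)$, because $\delta\le n$.

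Write $F_0=\theta_0+\col(\Xi_0)$, with $|\theta_0|\le M$ and $\|\Xi_0\|\le M$ in case (b). Consider $\xi_\tau=(\theta_0,\Xi_0,\tau)$ for $\tau\le1$. At this parameter $\det\Sigma_i\le C\tau^{2(m-d)}$. For a regular curve, the identity
\[
s_i=\min\{|z|^2+|e|^2:r_i=B_i\Xi_0z+\tau e\}
\]
gives $s_i\le C$. For an arbitrary curve, $s_i\le C(1+|x_i|)^2/\tau^2$. The constants do not depend on $\tau$. Hence, uniformly over the samples,
\begin{equation}\label{ref}
L^\circ(\xi_\tau)\le-\{n(m-d)-k(\nu+m)\}\log(1/\tau)+C\to-\infty .
\end{equation}

Suppose that the conclusion fails. Then there are $\tau_j\to0$, corresponding samples, and estimates $\hat\xi_j$ such that $F(\hat\xi_j)$ stays outside a neighborhood of $F_0$. Pass to a subsequence on which the set $O$ of arbitrary curves is fixed and each $\dist\{B_iy_i,B_iF(\hat\xi_j)\}$ has a limit in $[0,\infty]$. The set $I$ of indices with limit zero has at most $\kappa_0$ elements. For $i\notin O\cup I$ and large $j$, we have $D_i(\hat\xi_j)\ge c_0$ for some fixed $c_0>0$.

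Apply the appropriate version of Lemma \ref{lem}. All its coefficients are nonnegative, so $L^\circ(\hat\xi_j)\ge-C$ with $C$ independent of $j$. This contradicts (\ref{ref}). \qed

\subsection*{A.6. Proof of Theorem \ref{thm:main}}

(a) Let $k=\lfloor n\delta/(nm+\delta)\rfloor+1$, which is the stated bound. Suppose that $k^*>k$ at some design and sample. We show that the law is fragile. We have $k\le\delta$ and $k\le n/3+1<n$. Define
\[
a=\frac{nm}{n-k},\qquad a'=\frac\delta k .
\]
The inequality $k>n\delta/(nm+\delta)$ is equivalent to $a'<a$. Let $g(r)=\int G(z,r)\,dz$, which is positive, bounded and nonincreasing. By (\ref{density}) and the equivalence of norms, at any design and sample,
\begin{equation}\label{off}
p_i(x_i;\xi)\le\sigma^{-m}g\{cD_i(\xi)/\sigma\}.
\end{equation}

\emph{Step 1: the density decays quickly away from the principal space.} Replace $k$ curves by zero, and let $A\ge1$ bound $\|x_i\|_*$ for the others. The likelihood at $(0,0,\sigma)$ is at least
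\[
\sigma^{-nm}g(0)^kg(A/\sigma)^{n-k}.
\]
The likelihood attains its maximum, so this expression is bounded in $\sigma$. Taking $\sigma=A/r$ and using the boundedness of $g$, we get
\begin{equation}\label{tail}
g(r)\le C(1+r)^{-a}.
\end{equation}

\emph{Step 2: some bounded parameter gives a remote curve a large density.} Choose $\eta$ with $|S(\eta)|=\delta$, and a set $O\subset S(\eta)$ of size $k$. Put $x_i=RB_i\eta$ for $i\in O$, with $R\ge1$, and evaluate the likelihood at $(0,R\eta e_1^T,1)$. For $i\notin S(\eta)$, the density is a positive constant. For $i\in S(\eta)$, restrict the integral (\ref{density}) to the box
\[
|z_1-\mathbf 1\{i\in O\}|\le1/R,\qquad |z_j|\le1\quad(j\ge2).
\]
Both arguments of $G$ are bounded on this box, so the density is at least $c/R$. The maximum likelihood is therefore at least $cR^{-\delta}$.

Since $O$ is harmless, an estimate $\hat\xi$ exists in a fixed compact set. By (\ref{off}), the densities of the other curves are bounded on that set. So for each $R$ there is $i\in O$ with
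\begin{equation}\label{slow}
p_i(RB_i\eta;\hat\xi)\ge cR^{-a'}.
\end{equation}

\emph{Step 3: reduction to one dimension.} For this $i$, let $u=B_i\eta$. By the Hahn--Banach theorem there is a linear functional $\Lambda$ with $\Lambda(u)=1$ and $|\Lambda(e)|\le\|e\|_*/\|u\|_*$ for all $e$. Define $\mu_R\in\R$, $\gamma_R\in\R^d$ and $\sigma_R>0$ by
\[
\mu_R=\Lambda(B_i\hat\theta),\qquad \gamma_R^Tz=\Lambda(B_i\hat\Xi z),\qquad \sigma_R=\hat\sigma/\|u\|_* .
\]
There are finitely many possible $i$, so these triples stay in a compact subset of $\R\times\R^d\times(0,\infty)$. Moreover,
\[
\|Ru-B_i\hat\theta-B_i\hat\Xi z\|_*/\hat\sigma\ge|R-\mu_R-\gamma_R^Tz|/\sigma_R .
\]
By (\ref{slow}) and the monotonicity of $G$,
\begin{equation}\label{line}
\int G\bigl(z,|R-\mu_R-\gamma_R^Tz|/\sigma_R\bigr)\,dz\ge cR^{-a'}\qquad(R\ge1).
\end{equation}
Inequalities (\ref{tail}) and (\ref{line}) are properties of the working law alone.

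\emph{Step 4: transfer to any other sample.} Take any design and sample with $k^*>1$, and reuse the notation $B_i,x_i$ for it. Take any $i$ and $\eta$ with $B_i\eta\ne0$, and replace $x_i$ by $RB_i\eta$. The parameters
\[
\xi_R=\bigl(\mu_R\eta,\ \eta\gamma_R^T,\ \sigma_R\|B_i\eta\|_*\bigr)
\]
stay in a compact subset of $\Omega$. Since $G$ is positive and continuous, the densities of the unchanged curves at $\xi_R$ are bounded below. By (\ref{line}), the density of the replaced curve is at least $cR^{-a'}$. So the maximum likelihood is at least $cR^{-a'}$.

The estimates $\hat\xi$ also stay in a compact set, because $k^*>1$. By (\ref{off}) and (\ref{tail}), their likelihood is at most $C\{1+D_i(\hat\xi)\}^{-a}$. Hence $D_i(\hat\xi)=O(R^{a'/a})$, and
\[
\dist\{B_i\eta,\col(B_i\hat\Xi)\}\le\frac{D_i(\hat\xi)+|B_i\hat\theta|}{R}=O(R^{a'/a-1})\to0 .
\]
The law is fragile.

(b) The joint $t_\nu$ law is admissible, with $G(z,r)$ proportional to $\{1+(|z|^2+r^2)/\nu\}^{-(\nu+d+m)/2}$. The bound on $k^*$ is (\ref{kstar}) with $n\nu=\delta$.

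To see that the law is not fragile, take $p=m$ and $B_i=I_m$, so that $\delta=n$. Choose $n$ so large that $\nu+m<n$ and $\{1+m(d+1)\}(\nu+m)<n\nu$. Let $y_1,\dots,y_n$ be in general position in $F_0=\operatorname{span}(e_1,\dots,e_d)$. For every $\tau>0$, Proposition \ref{prop:design}(a) provides a sample with $|x_i-y_i|\le\tau$ and $\kappa\le m(d+1)$. By Theorem \ref{thm:t}, $k^*>1$ at this sample. If $\tau$ is small enough, Theorem \ref{thm:noise}(a) with $k=1$ gives $\dist\{e_m,\col(\hat\Xi)\}\ge1/2$ under every replacement of $x_1$. In particular this holds for $x_1=Re_m$ and all $R$. \qed

\subsection*{A.7. Proof of Theorem \ref{thm:indep}}

Write $m=m_1$, $\mu=B_1\hat\theta$ and $W=B_1\hat\Xi$. Let $h$ and $g$ now denote the densities of the score vector and the error vector of the first curve. Under either hypothesis of the theorem, $\hat\xi$ stays in a compact set.

Compare $\hat\xi$ with $(0,\gamma\eta e_1^T,1)$, where $\gamma>0$ is fixed and small enough to meet the constraints. A single score has a univariate $t_{\nu_1}$ density $h_1$. So at this parameter the density of the outlier is
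\[
\int h_1(y)\,g\{(R-\gamma y)u\}\,dy\ge cR^{-\nu_1-1}.
\]
The densities of the other curves are positive at this parameter and bounded above on compact sets. Hence $p_1(Ru;\hat\xi)\ge cR^{-\nu_1-1}$.

Let $c_1=\frac14\min\{|u_j|:u_j\ne0\}$. Suppose that $R$ is large and $|Wz|\le c_1R$. Then the $j$th entry of $Ru-\mu-Wz$ has absolute value at least $R|u_j|/2$ whenever $u_j\ne0$. Such $z$ contribute only $O(R^{-a})=o(R^{-\nu_1-1})$ to the density. In particular $\omega_1>0$ for large $R$. Define
\[
J(T)=\int_{|z|>T}h(z)\,g\{(Ru-\mu-Wz)/\hat\sigma\}\,dz,\qquad T_R=c_1R/\omega_1 .
\]
We have shown that
\begin{equation}\label{Jlow}
J(T_R)\ge cR^{-\nu_1-1}.
\end{equation}

For $j\le m$, the integral of $g$ over a $j$-dimensional affine subspace of $\R^m$ is bounded by a constant. In model (I), it is at most the integral over the parallel linear subspace. In model (II), the Cauchy--Binet formula provides $j$ coordinates onto which the subspace projects with Jacobian at least $\binom mj^{-1/2}$. We integrate over these coordinates and bound the other factors of $g$ by their maximum.

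Since $h$ is spherical, we may assume that $W$ has orthogonal columns of lengths $\omega_1\ge\omega_2\ge\cdots$. Let $j\in\{1,2\}$ with $\omega_j>0$, and split $z=(z',z'')\in\R^j\times\R^{d-j}$. On $\{|z|>T\}$ we have $h(z)\le C(T+|z''|)^{-\nu_1-d}$. Integrating first over $z'$ and then over $z''$ gives
\begin{equation}\label{Jup}
J(T)\le\frac{C\,T^{-\nu_1-j}}{\omega_1\cdots\omega_j}.
\end{equation}
For $j=1$, (\ref{Jlow}) and (\ref{Jup}) yield $\omega_1^{\nu_1}\ge c$. For $j=2$, they yield $\omega_2\le C\omega_1^{\nu_1+1}/R$. Since $\omega_1$ is bounded above, this proves (a).

For (b), let $v$ be the leading left singular vector of $W$. Suppose that $\dist(u,\R v)\ge c$ along a sequence $R\to\infty$. By (a) and (\ref{Jup}) with $j=1$,
\[
J(R^{3/2})=O(R^{-3(\nu_1+1)/2}).
\]
If $|z|\le R^{3/2}$, then $Wz$ is within $\omega_2R^{3/2}=O(R^{1/2})$ of the line $\R v$, so $|Ru-\mu-Wz|\ge cR$ for large $R$. In both models $g(e)\le C(1+|e|)^{-\nu_2-1}$. Also $T_R\ge cR$, so $\int_{|z|>T_R}h\le CR^{-\nu_1}$. It follows that
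\[
J(T_R)\le CR^{-\nu_1-\nu_2-1}+CR^{-3(\nu_1+1)/2}=o(R^{-\nu_1-1}),
\]
which contradicts (\ref{Jlow}). \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Archambeau, C., Delannay, N. and Verleysen, M. (2006). Robust probabilistic projections. In \emph{Proc. 23rd International Conference on Machine Learning} 33--40.
\item Boente, G. and Salibi\'an-Barrera, M. (2021). Robust functional principal components for sparse longitudinal data. \emph{Metron} \textbf{79} 159--188.
\item Dawid, A. P. (1973). Posterior expectations for large observations. \emph{Biometrika} \textbf{60} 664--667.
\item de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised ed. Springer, New York.
\item Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann} 157--184. Wadsworth, Belmont, CA.
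\item D\"umbgen, L. and Tyler, D. E. (2005). On the breakdown properties of some multivariate M-functionals. \emph{Scand. J. Statist.} \textbf{32} 247--264.
\item Gervini, D. (2009). Detecting and handling outlying trajectories in irregularly sampled functional datasets. \emph{Ann. Appl. Statist.} \textbf{3} 1758--1775.
\item Guo, Y. and Bondell, H. (2020). On robust probabilistic principal component analysis using multivariate $t$-distributions. arXiv:2010.10786.
\item Hennig, C. (2004). Breakdown points for maximum likelihood estimators of location-scale mixtures. \emph{Ann. Statist.} \textbf{32} 1313--1340.
\item James, G. M., Hastie, T. J. and Sugar, C. A. (2000). Principal component models for sparse functional data. \emph{Biometrika} \textbf{87} 587--602.
\item Lopuha\"a, H. P., Gares, V. and Ruiz-Gazen, A. (2022). S-estimation in linear models with structured covariance matrices. arXiv:2208.01939.
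\item Ma, X., Zhao, J., Shang, C., Jiang, F. and Yu, P. L. H. (2024). Robust bilinear factor analysis based on the matrix-variate $t$ distribution. arXiv:2401.02203.
\item Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. \emph{Ann. Statist.} \textbf{4} 51--67.
\item Mizera, I. and M\"uller, C. H. (2002). Breakdown points of Cauchy regression-scale estimators. \emph{Statist. Probab. Lett.} \textbf{57} 79--89.
\item M\"uller, C. H. (1995). Breakdown points for designed experiments. \emph{J. Statist. Plann. Inference} \textbf{45} 413--427.
\item Tyler, D. E. (1986). Breakdown properties of the M-estimators of multivariate scatter. Technical report, Rutgers Univ. arXiv:1406.4904.
\item Tyler, D. E. (2005). Discussion of ``Breakdown and groups'' by P. L. Davies and U. Gather. \emph{Ann. Statist.} \textbf{33}. arXiv:math/0508504.
\item Tyler, D. E. and Yi, M. (2020). Breakdown points of penalized and hybrid M-estimators of covariance. arXiv:2003.00078.
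\end{list}

\end{document}
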